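\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\up}[1]{\lceil #1\rceil}
\newcommand{\dn}[1]{\lfloor #1\rfloor}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Obvious manipulations and consistency\\ without the equal division guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A divisible commodity is to be fully divided among agents with continuous single-peaked preferences. Imposing no fairness requirement, we characterize the \emph{efficient}, \emph{consistent}, and \emph{resource monotonic} rules that are \emph{non-obviously manipulable}, in the sense that no misreport raises the infimum of an agent's possible utilities. They are fixed-path rules in which paths may be thickened and peaks may be widened into intervals. If \emph{symmetry} and continuity in the endowment replace resource monotonicity, the guarantees that these rules can offer are classified exactly by two closed sets and one monotone function. If, in addition, the reporting game between two identical agents always has a pure equilibrium, then everyone receives at least half of their uniform allotment under excess demand and at most twice that allotment under excess supply. Both bounds are sharp.

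\bigskip
\noindent\emph{JEL classification:} D63, D71, D82.

\bigskip
\noindent\emph{Keywords:} obvious manipulations, consistency, fixed-path rules, uniform rule.
\end{abstract}

\section{Introduction}

A given amount of a commodity must be divided, with nothing left over, among agents who each have an ideal share, their \emph{peak}, and who lose from moving away from it in either direction. Two classical theorems describe efficient and strategy-proof rules for this problem. If agents with the same preferences are treated alike, only the \emph{uniform rule} remains \citep{sprumont,ching}. If one asks instead for \emph{consistency} and \emph{resource monotonicity}, one obtains the \emph{fixed-path rules} \citep{moulin99,ehlers}. Under such a rule, allotments grow with the endowment along a path that does not depend on the reports, and the peaks act only as ceilings or as floors.

\citet{troyan} weaken strategy-proofness to \emph{non-obvious manipulability}, which compares reports only through their best and worst possible outcomes. Many allotment rules pass this test \citep{ab23}. However, \citet{ab24} prove that the uniform rule is the only one that is also efficient, consistent, and meets the \emph{equal division guarantee}: an agent whose peak is equal division receives it.

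Their theorem suggests that consistency recovers much of what is lost when strategy-proofness is weakened. It does not tell us how much, because the equal division guarantee already fixes the worst case. Under that axiom, non-obvious manipulability says exactly that nobody is worse off than at equal division,\footnote{An agent obtains equal division for sure by reporting it as their peak. They also obtain it, whatever they report, when all the others report it.} and this bound singles out the uniform rule among efficient and consistent rules \citep{thomson,dagan}. In this paper we remove the guarantee and ask what becomes of the two classical theorems.

Theorem~\ref{main} is the counterpart of Moulin's theorem. An efficient, consistent, and resource monotonic rule is non-obviously manipulable if and only if it is a \emph{coarse fixed-path rule}. Such a rule departs from a fixed-path rule in two ways. First, the paths may be thick: there may be regions in which any report can be outbid by another one. Second, each peak may be widened into a \emph{tolerance interval}, within which the agent has no protection. Neither departure depends on the endowment. Every system of thick paths occurs (Proposition~\ref{construction}).

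Theorem~\ref{sym} is the counterpart of the theorem of Sprumont and Ching. Each efficient, symmetric, consistent, non-obviously manipulable rule that is continuous in the endowment has a unique \emph{resolution}, which consists of two closed sets $D$ and $S$ and a monotone function $\tau$. With $n\ge2$ agents and endowment $\Omega$, an agent can make sure of an allotment in $[x,y]$ if and only if
\[
y\ge\tau(x)\qquad\text{and}\qquad x+(n-1)\up{x}\ \le\ \Omega\ \le\ y+(n-1)\dn{y},
\]
where $\up{x}$ rounds up to $D$ and $\dn{y}$ rounds down to $S$. We determine exactly which triples occur. The uniform rule is the case with no rounding and $\tau(x)=x$.

Thick paths have a strategic cost: they leave some reporting game between two identical agents with no pure equilibrium. Suppose that this does not happen. Then the rules of Theorem~\ref{main} that use only an agent's peak to determine that agent's allotment are strategy-proof (Theorem~\ref{peak}). The rules of Theorem~\ref{sym} need not be, but they give everyone at least half of their uniform allotment under excess demand and at most twice that allotment under excess supply (Corollary~\ref{two}). Finally, the uniform rule is the only efficient, symmetric, consistent, and non-obviously manipulable rule that is a continuous function of the endowment and of the peaks truncated at the endowment (Corollary~\ref{unif}).

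To our knowledge, these are the first characterizations of consistent and non-obviously manipulable allotment rules that do not use the equal division guarantee. They have two limits. Unlike \citet{ab24}, we assume monotonicity or continuity in the endowment. Also, for rules that are neither symmetric nor own-peak-only, we give a sufficient condition for a family of tolerances to occur, but not a list of all families that do.

\section{Preliminaries}

Potential agents are indexed by $\mathbb N$, and a population $N$ is a nonempty finite set of them. Agent $i$ has a continuous preference $R_i$ on $\R_+$, represented by a continuous utility $v_i$ that increases strictly up to a \textbf{peak} $p(R_i)\in\R_+$ and decreases strictly after it. All such preferences are admissible, and $R^0$ is the one with peak $0$. The \textbf{upper contour set} $U(R_i,x)=\{w:v_i(w)\ge v_i(x)\}$ is a closed, possibly unbounded, interval.

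An \textbf{economy} is a pair $(R,\Omega)$ with $R=(R_j)_{j\in N}$ and $\Omega\in\R_+$. It has \textbf{excess demand} if $\sum_jp(R_j)\ge\Omega$, and \textbf{excess supply} otherwise. A \textbf{rule} $\varphi$ assigns to each economy a vector $\varphi(R,\Omega)\in\R^N_+$ with sum $\Omega$. We use the following properties. The first is equivalent to Pareto optimality.

\head{Efficiency:} In no economy does one agent receive less than their peak while another receives more than theirs.

\head{Consistency:} If $z=\varphi(R,\Omega)$ and $\emptyset\ne N'\subseteq N$, then $\varphi(R_{N'},\sum_{j\in N'}z_j)=z_{N'}$.

\head{Resource monotonicity:} Each $\varphi_i(R,\cdot)$ is nondecreasing.

\head{Resource continuity:} Each $\varphi_i(R,\cdot)$ is continuous.

\head{Symmetry:} If $R_i=R_j$, then $\varphi_i(R,\Omega)=\varphi_j(R,\Omega)$.

\head{Own-peak-onliness:} If $p(R_i)=p(R_i')$, then $\varphi_i(R,\Omega)=\varphi_i(R_i',R_{-i},\Omega)$.

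\medskip
Since allotments add up to $\Omega$, resource monotonicity implies resource continuity. A rule is \textbf{strategy-proof} if no agent ever gains by misreporting. The \textbf{option set} $O_i^N(R_i,\Omega)$ is the set of amounts $\varphi_i(R_i,R_{-i},\Omega)$ obtained as the other members of $N$ vary their reports. Report $R_i$ \textbf{secures} a set $Y$ at $(N,\Omega)$ if $O_i^N(R_i,\Omega)\subseteq Y$.

\head{Non-obvious manipulability (NOM):} For all $N$, $i\in N$, $\Omega$, $R_i$, and $R_i'$,
\[
\inf\{v_i(x):x\in O_i^N(R_i,\Omega)\}\ \ge\ \inf\{v_i(x):x\in O_i^N(R_i',\Omega)\}.
\]
Equivalently, whenever some report secures an upper contour set of $R_i$, so does $R_i$.

\begin{remark}\label{versions}
This is the worst-case condition of \citet{troyan}, written with infima. Their best-case condition follows from efficiency, since with two or more agents a truthful agent can receive $\min\{p(R_i),\Omega\}$. \citet{ab24} call a misreport obvious if it is profitable at some profile and each of its outcomes is strictly better than some truthful outcome. We call the absence of such misreports \textbf{strong NOM}. It implies NOM, so all our necessary conditions apply to it. The two notions agree if every option set has a least and a greatest element.
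\end{remark}

\head{Uniform rule, $\boldsymbol u$:} $u_i(R,\Omega)$ equals $\min\{p(R_i),\lambda\}$ under excess demand and $\max\{p(R_i),\lambda\}$ under excess supply, with $\lambda$ chosen so that the allotments add up to $\Omega$.

\medskip
Our rules have two ingredients. A \textbf{pair of schedules} $(F,G)$ consists, for all distinct $i$ and $j$, of nondecreasing functions $F_{ij},G_{ij}:\R_+\to[0,\infty]$, where $F_{ij}$ is left-continuous with $F_{ij}(0)=0$ and $G_{ij}$ is right-continuous. For all distinct $i,j,k$ and all $x,w\in\R_+$, we require
\begin{align}
&F_{ij}(x)\ge w\ \text{ or }\ F_{ji}(w)\ge x, && G_{ij}(x)\le w\ \text{ or }\ G_{ji}(w)\le x,\label{complete}\\
&F_{ij}(x)>w\ \Rightarrow\ F_{ik}(x)\ge F_{jk}(w), && G_{ij}(x)<w\ \Rightarrow\ G_{ik}(x)\le G_{jk}(w).\label{trans}
\end{align}
Read $F_{ij}(x)$ as the most that $j$ may hold while $i$ is short of $x$, and $G_{ij}(y)$ as the least that $j$ must hold before $i$ exceeds $y$. Along a fixed path, $F_{ij}$ and $F_{ji}$ trace the same curve. Here they may enclose a region, and so may $G_{ij}$ and $G_{ji}$. For $i\in N$, put
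\[
f_i^N(x)=x+\sum_{j\in N\setminus\{i\}}F_{ij}(x),\qquad g_i^N(y)=y+\sum_{j\in N\setminus\{i\}}G_{ij}(y).
\]

A \textbf{tolerance function} is a nondecreasing, left-continuous $\tau:\R_+\to[0,\infty]$ with $\tau(0)=0$ and $\tau(x)\ge x$. A compact interval $[x,y]\subset\R_+$ is \textbf{wide} if $y\ge\tau(x)$. Thus $[0,0]$ is wide, and so is every compact interval that contains a wide one. An amount is \textbf{tolerable} for $R_i$ unless some wide interval consists entirely of strictly better amounts. The tolerable amounts are those whose utility is at least $\sup\{\min_Iv_i:I\text{ wide}\}$. They form a closed interval, the \textbf{tolerance interval}, with endpoints $l_i\le p(R_i)\le r_i\le\infty$. For example, if $\tau(x)=x$, then $l_i=r_i=p(R_i)$. If $\tau(x)=2x$, then $r_i=2l_i$ and the agent is indifferent between $l_i$ and $r_i$.

\head{Coarse fixed-path rule:} There are a pair of schedules $(F,G)$ and, for each $N$ with $|N|\ge2$ and each $i\in N$, a tolerance function $\tau_i^N$ with the following properties. Let $(R,\Omega)$ be an economy for $N$, let $z=\varphi(R,\Omega)$, and compute $l_i$ and $r_i$ from $\tau_i^N$.
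\begin{itemize}
\item[(C1)] If $z_i<l_i$, then $z_j\le F_{ij}(x)$ for all $j\ne i$ and all $x>z_i$.\\
If $z_i>r_i$, then $z_j\ge G_{ij}(y)$ for all $j\ne i$ and all $y<z_i$.
\item[(C2)] If $R_i$ secures $[x,y]$ at $(N,\Omega)$, then
\begin{equation}\label{window}
y\ge\tau_i^N(x)\qquad\text{and}\qquad f_i^N(x)\le\Omega\le g_i^N(y).
\end{equation}
\end{itemize}
Condition (C1) says that the schedules protect any agent who is pushed out of their tolerance interval. Condition (C2) says that no report obtains more protection than this.

\section{Characterization}

Our main result is the following.

\begin{theorem}\label{main}
An efficient, consistent, and resource monotonic rule satisfies NOM if and only if it is a coarse fixed-path rule. In that case, for $|N|\ge2$, agent $i$ has a report that secures $[x,y]$ at $(N,\Omega)$ if and only if \eqref{window} holds.
\end{theorem}

We first reduce worst cases to two-agent economies. Call $(a,b)$ an \textbf{outcome} of $(R_i,R_j)$ if $(a,b)=\varphi(R_i,R_j,a+b)$. Under consistency, the allotments of any two agents in any economy form an outcome. With $\sup\emptyset=0$ and $\inf\emptyset=\infty$, define
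\begin{align*}
F_{ij}(x\mid R_i)&=\sup\{b:(a,b)\text{ is an outcome of }(R_i,R_j)\text{ for some }R_j,\ a<x\},\\
G_{ij}(y\mid R_i)&=\inf\{b:(a,b)\text{ is an outcome of }(R_i,R_j)\text{ for some }R_j,\ a>y\}.
\end{align*}
Both are nondecreasing, and the second is right-continuous.

\begin{lemma}\label{pairs}
Let $\varphi$ be consistent and resource monotonic.
\begin{itemize}
\item[(a)] Any two outcomes of $(R_i,R_j)$ are ordered coordinatewise.
\item[(b)] Let $i,j,k$ be distinct. If $(a,b)$ is an outcome of $(R_i,R_j)$, $(b',c)$ is an outcome of $(R_j,R_k)$, and $b'<b$, then $(R_i,R_k)$ has an outcome $(z_i,z_k)$ with $z_i\le a$ and $z_k\ge c$.
\item[(c)] At $(N,\Omega)$, report $R_i$ secures $[x,\infty)$ if and only if $\Omega\ge x+\sum_{j\ne i}F_{ij}(x\mid R_i)$. It secures $[0,y]$ if and only if $\Omega\le y+\sum_{j\ne i}G_{ij}(y\mid R_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) restates resource monotonicity for two agents.

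For (b), let $z=\varphi(R_i,R_j,R_k,a+b+c)$. If $z_i>a$, then (a) gives $z_j\ge b>b'$ and hence $z_k\ge c$, so the total is too large. If $z_k<c$, then $z_j\le b'<b$ and hence $z_i\le a$, so the total is too small.

For (c), the first claim is trivial if $x=0$, so let $x>0$. If $i$ receives less than $x$, each $j$ receives at most $F_{ij}(x\mid R_i)$, so $\Omega<x+\sum_jF_{ij}(x\mid R_i)$. Conversely, let $R_i$ secure $[x,\infty)$. For each $j\ne i$, choose any $R_j$ and any outcome $(a_j,b_j)$ of $(R_i,R_j)$ with $a_j<x$. At the profile so formed, $i$ receives at least $x>a_j$, so by (a) each $j$ receives at least $b_j$. Thus $\Omega\ge x+\sum_jb_j$, and we take suprema. The second claim is trivial if some $G_{ij}(y\mid R_i)$ is infinite. Otherwise, the same argument applies with the inequalities reversed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\varphi$ be a coarse fixed-path rule and let $[x,y]$ satisfy \eqref{window}. Suppose that a truthful agent $i$ receives an amount $z_i$ that is strictly worse than every point of $[x,y]$. Then $z_i$ is not tolerable. If $z_i<l_i$, single-peakedness gives $z_i<x$, and (C1) gives $\Omega<f_i^N(x)$. If $z_i>r_i$, then $z_i>y$, and (C1) gives $\Omega>g_i^N(y)$. Both contradict \eqref{window}. Hence $R_i$ secures each of its upper contour sets that contains $[x,y]$.

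If some report secures an upper contour set of $R_i$, then by (C2) the smallest closed interval containing the option set of that report satisfies \eqref{window}. This proves NOM. It also proves the last assertion, because every compact interval is an upper contour set of some preference.

Conversely, let $\varphi$ satisfy NOM, and define
\[
F_{ij}(x)=\inf_{R_i}F_{ij}(x\mid R_i),\qquad G_{ij}(y)=\sup_{R_i}G_{ij}(y\mid R_i).
\]
The argument has four steps.

\head{Step 1: Extreme reports attain these bounds.}
The interval $[0,y]$ is an upper contour set of $R^0$. By NOM and Lemma~\ref{pairs}(c) for $\{i,j\}$, we have $G_{ij}(y)=G_{ij}(y\mid R^0)$. In particular, $G_{ij}$ is right-continuous.

Next let $x>0$ and $c=\sup_{x'<x}F_{ij}(x')\le F_{ij}(x)$. Suppose that $c<\infty$, put $\Omega=x+c$, and let $p(R_i)\ge\Omega$. For each $x'<x$ we have $x'+F_{ij}(x')<\Omega$, so some report secures $[x',\Omega]\subseteq U(R_i,x')$ at $(\{i,j\},\Omega)$. By NOM, $R_i$ secures $U(R_i,x')\subseteq[x',\infty)$. Hence $R_i$ secures $[x,\infty)$, and $F_{ij}(x\mid R_i)\le c$. It follows that $F_{ij}$ is left-continuous, and that $F_{ij}(x\mid R_i)=F_{ij}(x)$ whenever $p(R_i)\ge x+F_{ij}(x)$.

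By Lemma~\ref{pairs}(c), we conclude the following for every $N$. Report $R^0$ secures $[0,y]$ whenever $\Omega\le g_i^N(y)$. Any report with peak at least $\Omega$ secures $[x,\Omega]$ whenever $f_i^N(x)\le\Omega$.

\head{Step 2: $(F,G)$ is a pair of schedules.}
Suppose that $F_{ij}(x)<w$ and $F_{ji}(w)<x$. In $\{i,j\}$, at an endowment slightly below $x+w$, agent $i$ can then secure at least $x$ and agent $j$ at least $w$. This is infeasible. Likewise, $G_{ij}(x)>w$ and $G_{ji}(w)>x$ are incompatible at an endowment slightly above $x+w$. This proves \eqref{complete}.

Let $F_{ij}(x)>w$ and fix $R_i$. For some $R_j$ there is an outcome $(a,b)$ of $(R_i,R_j)$ with $a<x$ and $b>w$. By Lemma~\ref{pairs}(b), $F_{ik}(x\mid R_i)\ge c$ for every $R_k$ and every outcome $(b',c)$ of $(R_j,R_k)$ with $b'<w$. Hence $F_{ik}(x\mid R_i)\ge F_{jk}(w\mid R_j)\ge F_{jk}(w)$.

If $G_{ij}(x)<w$, choose instead $a>x$ and $b<w$, and apply Lemma~\ref{pairs}(b) with $i$ and $k$ exchanged. This gives $G_{ik}(x\mid R_i)\le G_{jk}(w\mid R_j)\le G_{jk}(w)$. As $R_i$ was arbitrary, \eqref{trans} holds.

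\medskip
Now fix $N$ and $i$, and write $f=f_i^N$ and $g=g_i^N$. Call $[x,y]$ \emph{securable} if some report of $i$ secures it at some endowment $\Omega_0$. By Lemma~\ref{pairs}(c), any such endowment satisfies
\begin{equation}\label{sec}
f(x)\le\Omega_0\le g(y).
\end{equation}

\head{Step 3: If $[x,y]$ is securable and $f(x)\le\Omega\le g(y)$, then at $(N,\Omega)$ every $R_i$ secures each of its upper contour sets that contains $[x,y]$.}
By NOM and the continuity of $v_i$, it suffices to find, for each small $\varepsilon>0$, a report that secures $[x-\varepsilon,y+\varepsilon]$ at $\Omega$. Let $[x,y]$ be secured at $\Omega_0$. By NOM, every preference $Q$ with $U(Q,x)=[x,y]$ secures $[x,y]$ at $\Omega_0$. We are free to choose how $Q$ compares amounts on opposite sides of this interval. There are two cases.
\begin{itemize}
\item[\textbf{1.}] $\Omega\ge\Omega_0$. Choose $Q$ with $U(Q,0)\subseteq[0,y+\varepsilon]$. By resource monotonicity, $Q$ secures $[x,\infty)$ at $\Omega$. By Step~1, $R^0$ secures $[0,y]\subseteq U(Q,0)$ at $\Omega$. By NOM, $Q$ therefore also secures $[0,y+\varepsilon]$.
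\item[\textbf{2.}] $\Omega<\Omega_0$. By resource monotonicity, $Q$ secures $[0,y]$ at $\Omega$, which suffices if $x=0$. Otherwise, let $\varepsilon<x$ and choose $Q$ with $[x,\Omega]\subseteq U(Q,x-\varepsilon)$. By Step~1, some report secures $[x,\Omega]$ at $\Omega$. By NOM, $Q$ therefore also secures $[x-\varepsilon,\infty)$.
\end{itemize}

\head{Step 4: Concluding.}
Put $\tau(0)=0$ and, for $x>0$,
\[
\tau(x)=\sup_{x'<x}\ \inf\{y\ge x':[x',y]\text{ is securable}\}.
\]
The interval $[0,0]$ is securable, and so is every compact interval that contains a securable one. Hence $\tau$ is a tolerance function and securable intervals are wide. Together with \eqref{sec}, this gives (C2) for $\tau_i^N=\tau$. Moreover,
\begin{equation}\label{approx}
\text{if $[x,y]$ is wide, then $[\max\{x-\varepsilon,0\},\,y+\varepsilon]$ is securable for all $\varepsilon>0$.}
\end{equation}
By continuity, an amount that is not tolerable is thus strictly worse than every point of some securable interval.

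To prove (C1), let $z_i<l_i$. As $F_{ij}$ is nondecreasing, it suffices to consider $x\in(z_i,l_i)$. The set $U(R_i,x)$ has left endpoint $x$ and contains a securable interval, hence one of the form $[x,y]$. By \eqref{sec} and Step~3, $R_i$ secures $[x,\infty)$ at the finite endowment $f(x)$. Lemma~\ref{pairs}(c) then gives $\sum_jF_{ij}(x\mid R_i)\le\sum_jF_{ij}(x)<\infty$. The reverse inequality holds term by term, so $z_j\le F_{ij}(x\mid R_i)=F_{ij}(x)$ for each $j\ne i$.

Finally, let $z_i>r_i$. It suffices to consider $y\in(r_i,z_i)$. The set $U(R_i,y)$ has right endpoint $y$ and contains a securable interval $[x,y]$. By \eqref{sec} and Step~3, $R_i$ secures $[0,y]$ at every endowment between $f(x)$ and $g(y)$. Hence $\sum_jG_{ij}(y\mid R_i)\ge\sum_jG_{ij}(y)$. The left side is finite because $G_{ij}(y\mid R_i)\le z_j$, and the reverse inequality holds term by term. Therefore $z_j\ge G_{ij}(y\mid R_i)=G_{ij}(y)$ for each $j\ne i$.
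\end{proof}

Next we show that both kinds of coarseness occur.

\begin{proposition}\label{construction}
Let $(F,G)$ be any pair of schedules. Let $(\tau_i)_{i\in\mathbb N}$ be tolerance functions such that, for all distinct $i,j$ and all $x,w\in\R_+$,
\begin{itemize}
\item[(i)] $\tau_i(x)\le x+F_{ij}(x)$, and
\item[(ii)] $\tau_j(w)<\infty$ whenever $\tau_i(x)<\infty$ and $w<F_{ij}(x)$.
\end{itemize}
Then there is an efficient, consistent, and resource monotonic coarse fixed-path rule with schedules $(F,G)$ and $\tau_i^N=\tau_i$. This rule depends only on peaks and endowment if every $\tau_i$ is the identity. It is symmetric if $F_{ij}$, $G_{ij}$, and $\tau_i$ do not depend on the agents. It satisfies strong NOM if $G_{ij}(y)>0$ for all $i\ne j$ and $y>0$.
\end{proposition}

\begin{proof}
We order the successive units that agents may receive, and hand them out in that order.

\head{Step 1: Ordering the units.}
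Given a profile, a \emph{unit} is a pair $(i,x)$ with $x\in\R_+$. Its \emph{class} is 1 if $x<l_i$, 2 if $l_i\le x<p(R_i)$, 3 if $p(R_i)\le x\le r_i$, and 4 if $x>r_i$. Let $\pi_i=p(R_i)$ if this peak is positive, and $\pi_i=1$ otherwise. Unit $(i,x)$ \emph{outranks} $(j,w)$ if $(-\pi_i,x,i)$ is lexicographically smaller than $(-\pi_j,w,j)$.

For units of distinct agents in the same class, write $(i,x)\lhd(j,w)$ if the class is 1 and $x<F_{ji}(w)$, if it is 4 and $G_{ij}(x)<w$, or if it is 2 or 3. By \eqref{trans}, $\lhd$ is transitive on units of three distinct agents.

For units $a,b$ of distinct agents, write $a\to b$ in the following cases: $a$ has the lower class; $a\lhd b$ holds and $b\lhd a$ fails; or both hold and $a$ outranks $b$. This relation has three properties.
\begin{itemize}
\item[(a)] \emph{If $(i,x)\to(j,w)$, $x'\le x$, and $w'\ge w$, then $(i,x')\to(j,w')$.} This follows from the monotonicity of classes, schedules, and ranks.
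\item[(b)] \emph{There is no cycle through units of distinct agents.} A cycle would lie in one class. If $a\to b$ is one of its arrows, going around the rest of the cycle gives $b\lhd a$, so $a$ outranks $b$. But outranking has no cycles.
\item[(c)] \emph{Every nonempty open rectangle contains a point $(x,w)$ with $(i,x)\to(j,w)$ or $(j,w)\to(i,x)$.} Otherwise all these units are in one class and $\lhd$ never holds, so the class is 1 or 4. In class 1, $F_{ij}(x)\le w$ and $F_{ji}(w)\le x$ throughout the rectangle. As the rectangle is open, these inequalities are strict, contradicting \eqref{complete}. Class 4 is analogous.
\end{itemize}

\head{Step 2: Defining the rule.}
Call an allocation $z$ \emph{orderly} if there are no $i\ne j$, $x>z_i$, and $w<z_j$ with $(i,x)\to(j,w)$.

To find one, hand out $\Omega$ in $m$ portions of size $\delta=\Omega/m$. If the current holdings are $h$, give the next portion to an agent $j$ such that $(i,h_i)\to(j,h_j)$ for no $i$. Such an agent exists by (b). By (a), the final allocation $z^m$ has no pair with $z_j^m>0$ and $(i,z_i^m)\to(j,z_j^m-\delta)$. By (a) again, every limit point of $(z^m)$ is orderly.

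Suppose that $z$ and $z'$ are orderly for the same profile, with $z_i<z_i'$ and $z_j>z_j'$. Then the rectangle $(z_i,z_i')\times(z_j',z_j)$ violates (c). So orderly allocations are ordered coordinatewise, and each economy has exactly one. This defines a resource monotonic rule $\varphi$. It is consistent because orderliness is a condition on pairs. It is efficient because units below a peak have a lower class than units above a peak.

If every $\tau_i$ is the identity, the construction uses only the peaks. If the parameters do not depend on the agents, \eqref{complete} gives $G_{ij}(x)\le x\le F_{ij}(x)$. Then $(i,x)\to(j,w)$ whenever $R_i=R_j$ and $x<w$, so $\varphi$ is symmetric.

\head{Step 3: (C1) holds.}
Suppose that $z_i<x<l_i$ and $z_j>F_{ij}(x)$. Choose $x'\in(z_i,x)$ and $w\in(F_{ij}(x),z_j)$. By \eqref{complete}, $F_{ji}(w)\ge x>x'$, while $F_{ij}(x')<w$. Hence $(i,x')\to(j,w)$, and $z$ is not orderly.

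Suppose that $r_i<y<z_i$ and $z_j<G_{ij}(y)$. Choose $y'\in(y,z_i)$ and $w\in(z_j,G_{ij}(y))$. By \eqref{complete}, $G_{ji}(w)\le y<y'$, while $G_{ij}(y')>w$. Hence $(j,w)\to(i,y')$, and again $z$ is not orderly.

\head{Step 4: (C2) holds.}
Fix $N$, $i$, $R_i$, and $\Omega$. We consider three profiles of opponents.

First, let each $j\ne i$ have a peak above $\max\{\Omega,\pi_i\}$ and $U(R_j,\Omega)=[\Omega,\infty)$. We claim that the resulting allocation satisfies
\begin{equation}\label{low}
z_i\le l_i\qquad\text{and}\qquad f_i^N(z_i)\le\Omega.
\end{equation}
This is clear if $z_i=0$, so assume $z_i>0$. Then $z_j<\Omega$ for each $j\ne i$. If $z_i>l_i$, then $(j,w)\to(i,x)$ for $w\in(z_j,\Omega)$ and $x\in(l_i,z_i)$, which is impossible. So $z_i\le l_i$. Suppose next that $z_j<F_{ij}(z_i)$. By left-continuity, there are $x<z_i$ and $z_j<w<w'<\min\{F_{ij}(x),\Omega\}$. Since $x<l_i$, some wide interval lies to the right of $x$, so $\tau_i(x)<\infty$. By (ii), $\tau_j(w')<\infty$. Agent $j$ strictly prefers every point of $[w',\tau_j(w')]$ to $w$, so $(j,w)$ has class 1. Hence $(j,w)\to(i,x)$, again impossible. This proves \eqref{low}.

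Second, let all opponents report $R^0$. All their positive units have class 4, so $z_i\ge\min\{r_i,\Omega\}$.

Third, for $0<\varepsilon<\pi_i$, let each $j\ne i$ have peak $\varepsilon$ and $U(R_j,0)=[0,2\varepsilon]$. As $[0,0]$ is wide, $r_j\le2\varepsilon$. The resulting allocation $z^\varepsilon$ satisfies
\begin{equation}\label{high}
z_j^\varepsilon\le\max\{2\varepsilon,G_{ij}(z_i^\varepsilon)\}\qquad\text{for each }j\ne i.
\end{equation}
Otherwise, right-continuity gives $y>z_i^\varepsilon$ and $w$ with $\max\{2\varepsilon,G_{ij}(y)\}<w<z_j^\varepsilon$, and then $(i,y)\to(j,w)$.

Now let $R_i$ secure $[x,y]$. By \eqref{low}, $x\le l_i$ and $f_i^N(x)\le\Omega$. By \eqref{high}, letting $\varepsilon\to0$, we get $\Omega\le g_i^N(y)$. By the second profile, $y\ge\Omega$ or $y\ge r_i$. If $y\ge\Omega$, then $y\ge f_i^N(x)\ge\tau_i(x)$ by (i). If $y\ge r_i$, it suffices to show that $\tau_i(l_i)\le r_i$. This is clear if $l_i=0$. Otherwise, for small $\eta>0$, neither $l_i-\eta$ nor $r_i+\eta$ is tolerable, so some wide interval lies between them. Thus $\tau_i(l_i-\eta)\le r_i+\eta$, and left-continuity finishes the argument.

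\head{Step 5: Strong NOM.}
By Theorem~\ref{main} and Remark~\ref{versions}, it suffices to show that each option set has a least and a greatest element. The amount $z_i$ in \eqref{low} is least, since a smaller one would give $\Omega<f_i^N(z_i)$ by (C1).

Let $b$ be the supremum of the option set. If $b\le r_i$, the second profile attains it. Otherwise, fix $y_0\in(r_i,b)$ and take $\varepsilon$ with $2\varepsilon<G_{ij}(y_0)$ for all $j\in N\setminus\{i\}$. If $z_i^\varepsilon<b$, choose $y$ with $\max\{z_i^\varepsilon,y_0\}<y<b$. Then \eqref{high} gives $\Omega<g_i^N(y)$. But some outcome exceeds $y$, so (C1) gives $\Omega>g_i^N(y)$. Hence $z_i^\varepsilon=b$.
\end{proof}

\begin{remark}
Defining a rule by a priority order on units is familiar from rationing problems \citep[see][]{moulin00}. Here ties are broken so that every report can be both outbid and underbid, which is what yields (C2).
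\end{remark}

\section{Symmetric rules}

Given closed sets $D,S\subseteq\R_+$ that contain $0$, let
\[
\up{x}=\inf\{d\in D:d\ge x\},\qquad \dn{y}=\max\{s\in S:s\le y\}.
\]
The functions $F_{ij}=\up{\cdot}$ and $G_{ij}=\dn{\cdot}$ form a pair of schedules. A \textbf{resolution} is a triple $(D,S,\tau)$ in which $\tau$ is a tolerance function and, with $\dn\infty=\infty$,
\begin{equation}\label{res}
\tau(x)\ \le\ x+\up{x}\ \le\ \tau(x)+\dn{\tau(x)}\qquad\text{for all }x\in\R_+.
\end{equation}
A rule \textbf{has resolution} $(D,S,\tau)$ if it is a coarse fixed-path rule with these schedules and with $\tau_i^N=\tau$ for all $i$ and $N$.

For such a rule, (C1) is a rounded form of no-envy. If $z_i<l_i$, nobody is ahead of $i$ across a point of $D$: there are no $j$ and $d\in D$ with $z_i<d<z_j$. If $z_i>r_i$, there are no $j$ and $s\in S$ with $z_j<s<z_i$.

\begin{theorem}\label{sym}
Consider the rules that are efficient, symmetric, consistent, and resource continuous.
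\begin{itemize}
\item[(a)] Such a rule satisfies NOM if and only if it has a resolution, and the resolution is unique.
\item[(b)] Every resolution is the resolution of such a rule.
\item[(c)] A resolution is that of such a rule satisfying strong NOM if and only if $0$ is not an isolated point of $S$.
\end{itemize}
\end{theorem}

The next lemma adapts arguments that are known for claims problems \citep{young,chambers}.

\begin{lemma}\label{mono}
A symmetric, consistent, and resource continuous rule is resource monotonic, and its two-agent outcomes do not depend on the names of the agents.
\end{lemma}

\begin{proof}
Take two disjoint pairs of agents with the same two preferences, and give the four agents $2\Omega$. By symmetry, each pair receives $\Omega$ and divides it in the same way. By consistency, the two pairs have the same outcome at $\Omega$. Overlapping pairs can be compared through a third pair. Call the common outcome $(\gamma_1(\Omega),\gamma_2(\Omega))$.

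With $M$ agents of each preference and endowment $M\Omega$, the same argument shows that agents receive $\gamma_1(\Omega)$ and $\gamma_2(\Omega)$. By consistency, they do so also when there are $m\ge1$ agents of the first kind, $k\ge1$ of the second, and the endowment is $m\gamma_1(\Omega)+k\gamma_2(\Omega)$. The map $m\gamma_1+k\gamma_2$ is therefore injective. It is continuous, nonnegative, and zero at zero, so it is increasing. Letting $k/m$ tend to $0$ and to $\infty$ shows that $\gamma_1$ and $\gamma_2$ are nondecreasing.

In a larger economy, an increase in the endowment that lowered one allotment would raise another. By consistency, this would contradict the two-agent case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sym}]
By Lemma~\ref{mono}, Theorem~\ref{main} applies, so a rule with a resolution satisfies NOM. Conversely, let $\varphi$ satisfy NOM and take the parameters constructed in the proof of Theorem~\ref{main}. By Lemma~\ref{mono}, we may drop the names from $F_{ij}$, from $G_{ij}$, and from the two-agent tolerance function, which we call $\tau$.

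\head{Step 1: The schedules are roundings.}
By \eqref{complete}, $G(x)\le x\le F(x)$. By \eqref{trans}, $F(w)\le F(x)$ for all $w<F(x)$. Left-continuity then gives $F(F(x))=F(x)$ whenever $F(x)$ is finite. The set $D=\{d:F(d)\le d\}$ contains $0$, and it is closed because $F$ is lower semicontinuous. It contains every finite value of $F$, and $F(x)\le F(d)=d$ whenever $x\le d\in D$. Hence $F=\up{\cdot}$. In the same way, $G(G(y))=G(y)$, the set $S=\{s:G(s)\ge s\}$ is closed and contains $0$, and $G=\dn{\cdot}$.

\head{Step 2: The function $\tau$ serves for every population.}
By consistency, (C1) for pairs implies (C1) for all populations. For (C2), let $R_i$ secure $[x,y]$ among $n\ge2$ agents. By Lemma~\ref{pairs}(c),
\[
(n-1)\bigl(F(x\mid R_i)-G(y\mid R_i)\bigr)\le y-x,
\]
where both terms are finite. As $y-x\ge0$, the inequality also holds without the factor $n-1$. So $[x,y]$ is securable with two agents, and $y\ge\tau(x)$. The rest of (C2) is \eqref{sec}.

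\head{Step 3: The triple is a resolution, and it is unique.}
If $\up x<\infty$, Step~1 of Theorem~\ref{main} shows that $[x,x+\up x]$ is securable with two agents. This gives the first inequality in \eqref{res}. If $\tau(x)<\infty$, apply \eqref{approx} and \eqref{sec} to $[x,\tau(x)]$ and let $\varepsilon\to0$. This gives the second.

For any resolution of $\varphi$, the last assertion of Theorem~\ref{main} and \eqref{res} imply the following with two agents. We have $d\in D$ if and only if $[d,2d]$ can be secured at endowment $2d$. We have $s\in S$ if and only if $[0,s]$ can be secured at endowment $2s$. Finally, $\tau(x)$ is the least $y$ such that $[x,y]$ is securable, or $\infty$ if there is none. So $\varphi$ determines its resolution, and (a) is proved.

\head{Step 4: Existence.}
Given a resolution, condition (i) of Proposition~\ref{construction} is part of \eqref{res}. For (ii), let $\tau(x)<\infty$ and $w<\up x$. Then \eqref{res} gives $\up x<\infty$ and $\tau(w)\le w+\up w\le2\up x$. This proves (b). If $0$ is not isolated in $S$, then $\dn y>0$ for all $y>0$, and the rule constructed satisfies strong NOM.

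Suppose instead that $S\cap(0,\Omega)=\emptyset$ for some $\Omega>0$, and consider any rule with this resolution, two agents, and endowment $\Omega$. By (C2), the option set of $R^0$ has supremum $\Omega$. Choose $Q$ against which $R^0$ receives more than $\Omega/2$. Then $Q$ receives less than $\Omega/2$ against $R^0$, and efficiency gives $p(Q)<\Omega/2$. Since $R^0$ receives $\Omega/2$ against itself, $Q$ is a profitable misreport for $R^0$.

Report $Q$ never receives $\Omega$. Indeed, by efficiency the opponent would have peak $0$, and against $R^0$ it receives less than $\Omega/2$. So every outcome of $Q$ is strictly better for $R^0$ than some truthful outcome, and strong NOM fails. This proves (c).
\end{proof}

\section{Strategy-proofness and the uniform rule}

We now ask when the coarseness disappears. Every strategy-proof rule has the following property.

\head{Equilibrium existence:} In each two-agent economy in which both agents have the same preference, the game in which each agent reports a preference to the rule has a Nash equilibrium in pure strategies.

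\begin{lemma}\label{thin}
If a coarse fixed-path rule satisfies equilibrium existence, then for all $i\ne j$ and all $x,w\in\R_+$,
\begin{equation}\label{nooverlap}
F_{ij}(x)\le w\ \text{ or }\ F_{ji}(w)\le x,\qquad\quad G_{ij}(x)\ge w\ \text{ or }\ G_{ji}(w)\ge x.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega=x+w$, give $i$ and $j$ a common preference with peak at least $\Omega$, and let $(x^*,w^*)$ be an equilibrium outcome. Agent $j$ cannot obtain more than $w^*$ against the report of $i$, so that report secures $[x^*,\Omega]$. By (C2), $F_{ij}(x^*)\le w^*$. Similarly, $F_{ji}(w^*)\le x^*$. If $x^*\ge x$, then $F_{ij}(x)\le w^*\le w$. Otherwise $w^*>w$, and $F_{ji}(w)\le x^*<x$.

With the common preference $R^0$, the equilibrium reports secure $[0,x^*]$ and $[0,w^*]$. Hence $G_{ij}(x^*)\ge w^*$ and $G_{ji}(w^*)\ge x^*$, and the second claim follows in the same way.
\end{proof}

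\begin{theorem}\label{peak}
Consider the rules that are efficient, consistent, resource monotonic, and own-peak-only.
\begin{itemize}
\item[(a)] Such a rule satisfies NOM if and only if it is a coarse fixed-path rule in which every tolerance function is the identity. Every pair of schedules arises in this way.
\item[(b)] Such a rule is strategy-proof if and only if it satisfies NOM and equilibrium existence.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Sufficiency follows from Theorem~\ref{main}, and the last sentence from Proposition~\ref{construction}. For necessity, take the parameters constructed in the proof of Theorem~\ref{main}. Replacing each tolerance function by the identity only weakens (C2). We must prove (C1) with $l_i=r_i=p(R_i)$. By consistency, it suffices to do so for a pair $\{i,j\}$. There, by own-peak-onliness, we may replace $R_i$ by any preference with the same peak without changing the allocation $z$.

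Let $z_i<x<p(R_i)$ and $F_{ij}(x)<\infty$. The interval $[x,x+F_{ij}(x)]$ is securable, hence wide for the original tolerance function. Choose $R_i$ so that all of its points are strictly better than $z_i$. Then $z_i$ is not tolerable, and the original (C1) gives $z_j\le F_{ij}(x)$. If $z_i>p(R_i)$, choose $R_i$ so that $0$ is strictly better than $z_i$. Again $z_i$ is not tolerable, and the original (C1) applies.

(b) Necessity is clear. For sufficiency, let $z$ be the truthful allocation, and suppose that a profitable misreport by $i$ leads to $z'$.

If $z_i<p(R_i)$, then $z_i'>z_i$. So some $j$ has $z_j'<z_j\le p(R_j)$, where the last inequality is efficiency. Choose $x\in(z_i,z_i')$ and $w\in(z_j',z_j)$. By (a), we may apply (C1) to $i$ at $z$ and to $j$ at $z'$. This gives $F_{ij}(x)\ge z_j>w$ and $F_{ji}(w)\ge z_i'>x$, contradicting \eqref{nooverlap}.

If $z_i>p(R_i)$, then $z_i'<z_i$, and some $j$ has $z_j'>z_j\ge p(R_j)$. For $x\in(z_i',z_i)$ and $w\in(z_j,z_j')$, we obtain $G_{ij}(x)\le z_j<w$ and $G_{ji}(w)\le z_i'<x$. This also contradicts \eqref{nooverlap}.
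\end{proof}

Without own-peak-onliness, tolerance survives. For symmetric rules, its size is bounded.

\begin{corollary}\label{two}
Let $\varphi$ be efficient, symmetric, consistent, and resource continuous, and let it satisfy NOM and equilibrium existence. Then, for every economy and every agent $i$,
\begin{align*}
\tfrac12u_i(R,\Omega)\le\varphi_i(R,\Omega)&\le p(R_i)&&\text{under excess demand},\\
p(R_i)\le\varphi_i(R,\Omega)&\le2u_i(R,\Omega)&&\text{under excess supply}.
\end{align*}
Neither constant can be improved, even under strong NOM.
\end{corollary}

\begin{proof}
Taking $w=x$ in \eqref{nooverlap} gives $D=S=\R_+$. By \eqref{res}, $\tau(x)\le2x$. Thus $[p(R_i)/2,p(R_i)]$ and $[p(R_i),2p(R_i)]$ are wide, so $l_i\ge p(R_i)/2$ and $r_i\le2p(R_i)$.

Let $z=\varphi(R,\Omega)$ and assume excess demand. If $z_i\ge l_i$, then $z_i\ge p(R_i)/2\ge u_i/2$. If $z_i<l_i$, then (C1) gives $z_j\le z_i$ for all $j$. In that case $z_i\ge u_i$, since $z_i<u_i\le\lambda$ would imply $z_j\le\min\{p(R_j),\lambda\}=u_j$ for all $j$, strictly for $j=i$. Under excess supply, the same reasoning gives $z_i\le2p(R_i)\le2u_i$ if $z_i\le r_i$, and $z_i\le u_i$ otherwise. The bounds involving the peaks are efficiency.

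For sharpness, take the rule of Proposition~\ref{construction} with $D=S=\R_+$ and $\tau(x)=2x$. It satisfies strong NOM. It also satisfies equilibrium existence. Indeed, if the common peak is at least $\Omega/2$, let both agents use reports that secure $[\Omega/2,\Omega]$. Otherwise, let both use reports that secure $[0,\Omega/2]$.

Now take two agents and $\Omega=2$. Let $i$ have peak $1$ and be indifferent between $a$ and $2a$, where $\frac12<a<1$. The tolerance interval of $i$ is $[a,2a]$. Against the first two profiles in Step~4 of Proposition~\ref{construction}, agent $i$ receives at most $a$ and at least $2a$, respectively. The uniform rule gives $i$ the amount $1$ in both cases. Let $a$ tend to $\frac12$ and to $1$.
\end{proof}

In the model of \citet{sprumont}, preferences are defined only on $[0,\Omega]$, so the peak that a rule observes is $\min\{p(R_i),\Omega\}$. Our last result shows that, for rules that depend continuously on this information, NOM and consistency can take the place of strategy-proofness.

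\begin{corollary}\label{unif}
Among the rules that, for each population, are a continuous function of $\Omega$ and the truncated peaks $\min\{p(R_j),\Omega\}$, the uniform rule is the only one that is efficient, symmetric, consistent, and satisfies NOM.
\end{corollary}

\begin{proof}
The uniform rule is such a function, and it has the four properties \citep{sprumont,thomson}. Let $\varphi$ be any rule with these features. It is resource continuous, so it has a resolution. We show that $D=S=\R_+$.

Fix $\Omega>0$ and $t<\Omega/2$. Say that $Q'$ \emph{beats} $Q$ if $Q$ receives less than $t$ against $Q'$ in the two-agent economy with endowment $\Omega$. This relation is transitive. To see this, let $Q'$ beat $Q$ with outcome $(a,b)$, and let $Q''$ beat $Q'$ with outcome $(b',c)$. Then $b'<t<b$. By Lemma~\ref{pairs}(b), $(Q,Q'')$ has an outcome whose first coordinate is below $t$ and whose second is above $\Omega-t$. By Lemma~\ref{pairs}(a), $Q$ cannot receive $t$ or more against $Q''$ at $\Omega$.

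It follows that there is no infinite sequence of reports in which each term beats the preceding one, nor one in which each term beats the next. Otherwise, along a subsequence the truncated peaks converge, and by transitivity one of any two terms beats the other. By continuity, one of two agents with the same preference would then receive at most $t<\Omega/2$, contradicting symmetry.

If $x\notin D$, put $\Omega=2x$. By left-continuity, $t+\up t>\Omega$ for some $t<x$. By (C2), no report secures $[t,\Omega]$, so every report is beaten by another. If $y\notin S$, put $\Omega=2y$. By right-continuity, $y'+\dn{y'}<\Omega$ for some $y'>y$. No report secures $[0,y']$, so with $t=\Omega-y'$ every report beats another. Each case produces a forbidden sequence. Hence $D=S=\R_+$.

By the proof of Theorem~\ref{peak}(a), (C1) holds for these schedules with $l_i=r_i=p(R_i)$. So an agent below their peak receives the largest allotment, and an agent above their peak receives the smallest. Together with efficiency, this is the definition of $u$.
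\end{proof}

The following rules show the role of the additional hypotheses in this section. Each is efficient, symmetric, consistent, and resource monotonic, and satisfies NOM. None is the uniform rule, so none is strategy-proof \citep{ching}.
\begin{itemize}
\item The rule with $\tau(x)=2x$ in the proof of Corollary~\ref{two} satisfies equilibrium existence. Hence \emph{own-peak-onliness} cannot be dropped from Theorem~\ref{peak}(b).

\item Use the uniform rule under excess supply. Under excess demand, give each agent $\max\{p(R_i)-\mu,0\}$, with $\mu$ set by feasibility. With $n\ge2$ agents, every option set contains $0$ and $\Omega/n$, and no truthful outcome is worse than both, so NOM holds. This rule is continuous in peaks and endowment, and it can give $0$ to any agent. Hence \emph{equilibrium existence} cannot be dropped from Theorem~\ref{peak}(b) or Corollary~\ref{two}, and \emph{truncation} cannot be dropped from Corollary~\ref{unif}.

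\item Apply Proposition~\ref{construction} with $F_{ij}(x)=x$, $G_{ij}(y)=\min\{y,1\}$, and $\tau_i(x)=x$. By (C1), this rule is uniform under excess demand, so it depends only on the endowment and the truncated peaks. By (C2), no report secures $[0,2]$ when two agents divide $4$, so it differs from $u$. Hence \emph{continuity in the peaks} cannot be dropped from Corollary~\ref{unif}.
\end{itemize}

\end{document}
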